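# A square-root bound on the number of evaluation rounds for equations with low-dimensional monotone elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable convex constrained equations in $n$ unknowns whose map is a sum of $m$ monotone Lipschitz elements. Each element acts on $s$ known linear forms and can be evaluated separately. For bounded $s$, we give a deterministic derivative-free method that needs about $\sqrt{\min\{n,m\}}$ rounds of simultaneous evaluations and evaluates each element only polylogarithmically often. The Lipschitz constant, a given bound on the initial distance, and the accuracy enter only through logarithms. No error bound or symmetry is assumed. We also prove that the exponent $1/2$ is optimal for deterministic methods making $m^{1+o(1)}$ element evaluations, already when $s=3$. The bounds count evaluations and rounds, not arithmetic or memory.

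**Keywords.** Derivative-free, nonlinear monotone equations, partial separability, oracle complexity.

**Mathematics Subject Classification.** 65K10, 90C06, 90C60, 47H05.

## 1. Introduction

We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex and $F$ is monotone, that is, $(F(x)-F(x'))^T(x-x')\ge0$ for all $x,x'$. Large systems are often assembled from small pieces. In the spirit of Griewank and Toint [8], we suppose that

$$F(x)=G(x)+\sum_{i=1}^m B_i^TF_i(B_ix). \tag{1.2}$$

The set $\Omega$, the monotone map $G$ (possibly zero) and the matrices $B_i\in\mathbb R^{s\times n}$, with $\|B_i\|\le1$, are known. The *elements* $F_i:\mathbb R^s\to\mathbb R^s$ are monotone black boxes. A *round* is a batch of element evaluations whose arguments are chosen before any of its answers is seen. Different elements may receive unrelated arguments. We write $L$ for a Lipschitz constant of $G$ and the elements, $R$ for a bound on the initial distance to a solution, and $\epsilon$ for the target residual.

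Koorapetse, Kaelo and Kooepile-Reikeletseng [9] approach large instances of (1.1) by combining a Perry-type direction with the hyperplane projection of Solodov and Svaiter [16]. Their linear rate rests on an error bound and deteriorates with the conditioning. Every one of their test problems has a diagonal or tridiagonal pattern, of which the method makes no use. This suggests asking how fast derivative-free convergence can be when structure is used and the error bound is dropped.

Without structure, the anchored extragradient method of Yoon and Ryu [18] needs $O(LR/\epsilon)$ evaluations of $F$. Cutting-plane methods [11, 17] depend logarithmically on $\epsilon$, but need about $n$ successive evaluations.

For minimizing a sum of convex elements, Dong *et al.* [4] obtained $O(ms\log(ms/\epsilon))$ sequential subgradient queries, with $\epsilon$ a relative accuracy. Ghadiri *et al.* [7] extended this to unequal query costs. It is also observed in [4] that interior-point methods with sampled barriers need about $\sqrt{ms}$ iterations and, in robust form, about $ms^{3.5}$ queries. These arguments use the epigraphs of the elements, so they require each $F_i$ to be a gradient or subgradient. The interior-point theory of Nesterov and Nemirovskii [12] covers other monotone maps, but needs derivatives and compatibility with a barrier. Lee and Sidford [10] replaced the number of constraints by the rank in the iteration bound for explicitly given linear programs.

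We obtain a square-root bound in the rank for black-box elements that need not be gradients. Put

$$d=\min\{n,ms\},\qquad \Lambda=\log(2msLR/\epsilon).$$

Theorem 4.2 shows that $O((s\Lambda)^{27}\sqrt d)$ rounds suffice. Each element is evaluated at most once per round and $O((s\Lambda)^{29})$ times in all. For bounded $s$, the evaluations of the whole run thus cost as much as polylogarithmically many evaluations of $F$.

Theorem 5.1 shows that deterministic methods with a nearly linear evaluation budget need $m^{1/2-o(1)}$ rounds when $s=3$. The parallel lower bound of Bubeck *et al.* [2] does not give this, since it hides directions of the full space.

The powers of $s\Lambda$ are not optimized. The auxiliary computations of the method are exponential as described, so the result concerns evaluation complexity and is not a practical solver.

Section 2 presents the method and Section 3 proves its convergence. Section 4 derives the rate for (1.1), Section 5 constructs the hard problems, and Section 6 concludes.

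## 2. Motivation and the algorithm

Let $\mathbb B$ be the closed unit ball of $\mathbb R^s$. We first treat the normalized inclusion

$$0\in A(x)+\sum_{i=1}^mB_i^TF_i(B_ix), \tag{2.1}$$

where $F_i:\mathbb B\to\mathbb B$ and $A$ is a known, possibly set-valued, $\lambda$-strongly monotone map. We seek a point within distance $\delta$ of a solution $x^*$ with $\|x^*\|\le1$. Here $\lambda,\delta\in(0,1]$.

The analysis in [9, 16] is driven by the inequality $F(z)^T(z-x^*)\ge0$. Its analogue for one element involves the unknown value $F_i(B_ix^*)$. As in projective splitting [5], we therefore search for these values together with $x^*$.

For $p=(y,v)\in\mathbb R^s\times\mathbb R^s$, put $q(p)=y^Tv$. A *candidate* is a tuple $(x,v_1,\dots,v_m)$ with

$$\|x\|\le1,\qquad v_i\in\mathbb B,\qquad 0\in A(x)+\sum_iB_i^Tv_i.$$

Its $i$th *component* is $p_i=(B_ix,v_i)$. By strong monotonicity, any two candidates satisfy

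$$\sum_i q(p_i-p_i')\le-\lambda\|x-x'\|^2. \tag{2.2}$$

**Parameters and deletion.** Set

$$r=\Big\lceil C_0s\log\frac{2ms}{\lambda\delta}\Big\rceil,\qquad \mu_*=\frac{\lambda\delta^2}{32mr^{24}d^2},\qquad \tau=\frac{\mu_*}{mr^{12}}.$$

The absolute constant $C_0$ is taken so large that

$$r\ge\max\{10^4,4s+4\},\qquad 2^r\ge(24/\tau)^{2s}.$$

In particular, $2^r$ exceeds each of $rm^2$, $4r^{13}d^2$, $2md$ and $8m/\mu_*$.

Partition $\mathbb B\times\mathbb B$ into at most $2^r$ *cells* of diameter at most $\tau/4$. For every $m$-tuple of cells containing the components of some candidate, select one such candidate. The selected candidates form the initial finite list $\mathcal W$. At any time, $Z_i$ denotes the set of $i$th components of the current list.

An evaluation produces a pair $\tilde p=(y,F_i(y))$. We then mark every cell containing some $p\in Z_i$ with $q(p-\tilde p)<-\tau$, and delete all candidates whose $i$th component lies in a marked cell.

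**The potential.** The evaluation points are obtained by minimizing a potential. For each $i$, its variables are:

- a function $\ell_i=q+(\text{an affine function})$ that is positive on $Z_i$;
- an invertible matrix $S_i$ and a skew-symmetric matrix $K_i$, both of order $s+1$.

For $p=(y,v)$, write $\hat y=(1,y)$ and $\hat v=(-y^Tv,v)$, and define

$$a_i(p)=S_i\hat y,\qquad b_i(p)=S_i^{-T}(\hat v-K_i\hat y),\qquad N_i(p)=\|(a_i(p),b_i(p))\|.$$

Let $\Sigma_i$ be the matrix of the map $(\hat y,\hat v)\mapsto(a_i,b_i)$. Direct expansion and the Cauchy–Schwarz inequality give

$$q(p-p')=-a_i(p)^Tb_i(p')-a_i(p')^Tb_i(p),\qquad |q(p-p')|\le N_i(p)N_i(p'). \tag{2.3}$$

Let $\Pi=(\Pi_{ij})$ be the orthogonal projector, written in blocks, onto the subspace

$$\{(S_i(t,B_ix))_{i=1}^m:\ t\in\mathbb R,\ x\in\mathbb R^n\}.$$

Put $\sigma_i=\operatorname{tr}\Pi_{ii}$, so that $\sum_i\sigma_i\le d+1$. Given parameters $\mu>0$ and $\theta_i\ge1/m$, define

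$$w_i=\sigma_i+\theta_i,\qquad g_i(p)=\frac{\sqrt{\mu w_i}\,N_i(p)}{\ell_i(p)},\qquad \Psi_i=\frac1{w_i}\sum_{\mathcal C}\max_{p\in \mathcal C\cap Z_i}g_i(p)^r,$$

where $\mathcal C$ runs over the cells meeting $Z_i$. The potential is

$$\Phi=\frac E\mu+\sum_i\Psi_i+\frac1{mr^2}\sum_i\log\|\Sigma_i\|_F,\qquad E=\max_{\mathcal W}\sum_i\ell_i(p_i). \tag{2.4}$$

All its terms are nonnegative.

Several ingredients of (2.4) come from earlier work. The coordinates $(\hat y,\hat v)$ are those of the homogeneous model of Andersen and Ye [1], and the functions $\ell_i$ are in the spirit of Fitzpatrick [6]. Leverage weights such as $\sigma_i$ appear in [10, 17], and barriers of high degree in [14]. The update of $\theta_i$ below is a multiplicative reweighting as in Clarkson [3].

The function $\Phi$ is a sum of finite maxima of smooth functions. At a minimizer, there are therefore convex weights on the maximizing terms of each maximum for which the weighted gradients sum to zero. Fix such weights. Those belonging to $E$ form a probability measure $\rho$ on $\mathcal W$. Those belonging to $\Psi_i$ give a probability measure $\nu_i$ on $Z_i$: each cell receives its relative share of $\Psi_i$, distributed over its maximizers according to the weights. Put $u_i=r\Psi_i$.

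Call $\tilde p\in\mathbb B\times\mathbb B$ *weak* for $i$ if

$$\nu_i\{p:\ q(p-\tilde p)<-\tau\}\le r^{-13}.$$

Let $I$ be the set of indices $i$ such that $u_i\ge w_i$ and, for some $y_i\in\mathbb B$, no pair $(y_i,v)$ with $v\in\mathbb B$ is weak. Put $U=\sum_{i\in I}u_i$. Determining $I$ and the points $y_i$ requires no evaluation.

**Algorithm 1.**

1. Form $\mathcal W$. Set $\mu=4m$ and $\theta_i=1/m$ for all $i$.
2. Minimize $\Phi$, and determine $I$, $U$ and the points $y_i$.
3. If $U\ge\sqrt d$, evaluate $F_i(y_i)$ for all $i\in I$ in one round and apply the deletion rule. Multiply $\theta_i$ by $1+r^{-28}$ for $i\in I$, and go to Step 2.
4. If $\mu\ge2\mu_*$, halve $\mu$ and go to Step 2.
5. Return the point $x$ of any remaining candidate.

## 3. Global convergence

In this section the elements need not be continuous, and monotonicity is required of them only relative to the solution.

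**Assumption 3.1.**

(i) *The map $A$ is $\lambda$-strongly monotone, and $F_i(\mathbb B)\subseteq\mathbb B$ for all $i$.*

(ii) *Problem (2.1) has a solution $x^*$ with $\|x^*\|\le1$.*

(iii) *For all $i$ and $y\in\mathbb B$, we have $(F_i(y)-F_i(B_ix^*))^T(y-B_ix^*)\ge0$.*

The solution defines a candidate with components $p_i^*=(B_ix^*,F_i(B_ix^*))$. Its *representative* is the member of the initial list with the same cells.

**Lemma 3.2.** *The representative is never deleted, and the minimum in Step 2 is attained.*

*Proof.* Every evaluated pair satisfies $q(p_i^*-\tilde p)\ge0$, and $q(\cdot-\tilde p)$ varies by at most $\tau$ on a cell. Hence the cell of $p_i^*$ is never marked.

On a sublevel set of $\Phi$, the last term of (2.4) bounds $S_i$, $S_i^{-1}$ and $K_i$. The first term bounds the values of $\ell_i$ on $Z_i$ from above, and the second bounds them away from zero. These values range over an affine subspace, so compactness gives a minimizer. □

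In the next four lemmas we fix one execution of Step 2 and suppose that

$$\sum_iw_i\le4d,\qquad \Phi\le r^{13}d. \tag{3.1}$$

These bounds are verified by induction in Theorem 3.7. They give $g_i^r\le w_i\Psi_i\le2^r$, so $g_i\le2$ on $Z_i$.

Set

$$c_i=\frac{u_i}{w_i},\qquad z_i=\frac{u_i^2}{w_i},\qquad \pi_i=\frac{\mu u_i}{\ell_i}\,\nu_i,\qquad k_i(p,p')=\frac{\mu w_i\,q(p-p')}{\ell_i(p)\ell_i(p')}.$$

By (2.3), $|k_i|\le4$. For a function $f$ on the support of $\nu_i$, put

$$k_i[f]=\iint f(p)f(p')k_i(p,p')\,d\nu_i\,d\nu_i,\qquad h_i=\tfrac12z_ik_i[1].$$

Then

$$\iint f(p)f(p')q(p-p')\,d\pi_i\,d\pi_i=\mu z_ik_i[f]. \tag{3.2}$$

Finally, let

$$Y_i=\int\frac{a_ia_i^T}{N_i^2}\,d\nu_i,\qquad V_i=\int\frac{b_ib_i^T}{N_i^2}\,d\nu_i,\qquad C_i=\int\frac{a_ib_i^T}{N_i^2}\,d\nu_i,$$

and $\omega_{ij}=\|\Pi_{ij}\|_F^2$. Note that $\operatorname{tr}Y_i+\operatorname{tr}V_i=1$. Writing $\Pi=QQ^T$ with $Q^TQ=\mathrm{Id}$ shows that

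$$\omega_{ij}=\omega_{ji},\qquad \sum_j\omega_{ij}=\sigma_i,\qquad \omega_{ij}\le\sigma_i\sigma_j. \tag{3.3}$$

We denote the trace norm by $\|\cdot\|_*$.

**Lemma 3.3.** *Each $\pi_i$ is a probability measure whose mean is the $\rho$-mean of $p_i$. Moreover,*

$$E/\mu\le\sum_i(u_i-h_i), \tag{3.4}$$

$$u_i\big\|\tfrac12(C_i-C_i^T)\big\|_F\le\frac1{mr^2}, \tag{3.5}$$

$$u_i\|Y_i-V_i\|_*\le\Big(1-\frac2r\Big)\sum_j\omega_{ij}|c_i-c_j|+\frac1{mr^2}. \tag{3.6}$$

*Proof.* Varying $\ell_i$ by an affine function $\zeta$ gives $\int\zeta(p_i)\,d\rho=\int\zeta\,d\pi_i$. This is the first assertion.

For any probability measure with mean $\bar p$, half the mean of $q(p-p')$ over independent pairs equals the mean of $q$ minus $q(\bar p)$. Since $\int\ell_i\,d\pi_i=\mu u_i$, we obtain

$$\mu u_i-\int\ell_i(p_i)\,d\rho=\mu h_i-\frac12\iint q(p_i-p_i')\,d\rho\,d\rho.$$

Summing over $i$ and using (2.2) proves (3.4).

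Next, replace $K_i$ by $K_i+tS_i^TXS_i$, where $X$ is skew-symmetric and $\|X\|\le1$. Then $b_i$ becomes $b_i-tXa_i$, so the weighted derivative of $\Psi_i$ at $t=0$ is $-u_i\operatorname{tr}(XC_i)$. The derivative of the last term of (2.4) is at most $1/(mr^2)$ in absolute value. This proves (3.5).

Finally, replace $S_i$ by $(\mathrm{Id}+tX)S_i$, where $X$ is symmetric and $\|X\|\le1$. At $t=0$ we have $\dot a_i=Xa_i$ and $\dot b_i=-Xb_i$. With $X$ placed in the $i$th diagonal block, $\dot\Pi=X\Pi+\Pi X-2\Pi X\Pi$. Hence

$$\dot\sigma_j=2\cdot\mathbf 1_{j=i}\operatorname{tr}(X\Pi_{ii})-2\operatorname{tr}(X\Pi_{ij}\Pi_{ji}).$$

Also, $\partial\Psi_j/\partial w_j=\frac12(1-2/r)c_j$ and $\Pi_{ii}=\sum_j\Pi_{ij}\Pi_{ji}$. Stationarity therefore gives

$$\Big|u_i\operatorname{tr}\big(X(Y_i-V_i)\big)+\Big(1-\frac2r\Big)\sum_j(c_i-c_j)\operatorname{tr}(X\Pi_{ij}\Pi_{ji})\Big|\le\frac1{mr^2}.$$

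Taking $X=\operatorname{sign}(Y_i-V_i)$ proves (3.6). □

The next lemma says that a sufficiently negative value of $k_i[f]$ can be exposed by a single evaluation.

**Lemma 3.4.** *If $u_i\ge w_i$ and $k_i[f]\le-r^{-11}$ for some $f$ with values in $[0,2]$, then $i\in I$.*

*Proof.* We omit the index $i$. Consider the functions $\varphi$ with

$$0\le\varphi\le f,\qquad \int(f-\varphi)\,d\nu\le2r^{-12}.$$

Their moment vectors $\int\varphi\,(\hat y,\hat v)\,d\pi$ form a compact convex subset of $\mathbb R^{2s+2}$. For each weak $\tilde p$, the condition

$$\int\varphi(p)\,\big(q(p-\tilde p)+\tau\big)\,d\pi\ge0 \tag{3.7}$$

is a linear inequality in the moment vector.

Any $2s+3\le r$ of these conditions can be met together. Indeed, let $\varphi$ vanish wherever $q(p-\tilde p)<-\tau$ for one of the chosen $\tilde p$, and let it equal $f$ elsewhere. By Helly's theorem, a single $\varphi$ satisfies (3.7) for all weak $\tilde p$.

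Since $|k|\le4$,

$$k[\varphi]\le k[f]+32r^{-12}\le-r^{-11}/2.$$

Normalize $\varphi\pi$, whose mass lies in $(0,2]$, to a probability measure $\chi$ with mean $(\bar y,\bar v)$. We have $z\ge w\ge1/m$ and $\mu\ge\mu_*$. So for every $v\in\mathbb B$, (3.2) gives

$$\int q\big(p-(\bar y,v)\big)\,d\chi=\frac12\iint q(p-p')\,d\chi\,d\chi\le-\frac{\mu z}{16r^{11}}<-\tau.$$

By (3.7), no pair $(\bar y,v)$ is weak. □

**Lemma 3.5.** *Let $J=\{i\notin I:\ \|Y_i-V_i\|_*\le1-1/r\}$. For every $i\notin I$,*

$$h_i\ge\big(2r^{-10}\mathbf 1_{i\in J}-r^{-11}\big)z_i-3w_i. \tag{3.8}$$

*Proof.* We again omit the index. If $u<w$, then $z<w$ and $h\ge-2z\ge z-3w$, which implies (3.8).

Suppose that $u\ge w$. By Lemma 3.4, $k[f]>-r^{-11}$ for every $f$ with values in $[0,2]$. Taking $f=1$ settles the case $i\notin J$.

Let $i\in J$. The Powers–Størmer inequality [15] states that $\|Y^{1/2}-V^{1/2}\|_F^2\le\|Y-V\|_*$ for positive semidefinite matrices. Thus $\operatorname{tr}(Y^{1/2}V^{1/2})\ge1/(2r)$, and the Cauchy–Schwarz inequality gives

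$$\operatorname{tr}(YV)\ge\frac1{4r^2(s+1)}\ge r^{-3}.$$

By (3.5) and $u\ge1/m$, we also have $\operatorname{tr}(C^2)\ge-r^{-4}$. Hence, by (2.3),

$$\iint\frac{q(p-p')^2}{N(p)^2N(p')^2}\,d\nu\,d\nu=2\operatorname{tr}(YV)+2\operatorname{tr}(C^2)\ge2r^{-3}-2r^{-4}.$$

This integrand is at most $1$, and multiplying it by $g(p)^2g(p')^2$ gives $k^2$. Since $w\Psi\ge1/(rm^2)\ge2^{-r}$, the set $\{g<1/8\}$ has $\nu$-measure at most $2^r8^{-r}/(w\Psi)\le2^{-r}$. It follows that

$$\iint k^2\,d\nu\,d\nu\ge8^{-4}(2r^{-3}-2r^{-4}-2^{1-r})\ge r^{-4}.$$

The symmetric operator on $L^2(\nu)$ with kernel $k$ therefore has trace norm at least $r^{-2}$. Its rank is at most $2s+2\le r/2$ by (2.3), and its trace is zero because $k(p,p)=0$. So it has an eigenvalue $-\xi\le-r^{-3}$.

A corresponding unit eigenfunction $\phi$ satisfies $|\phi|\le4/\xi$. The functions $f_\pm=1\pm\xi\phi/4$ thus take values in $[0,2]$, and

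$$-r^{-11}<\tfrac12\big(k[f_+]+k[f_-]\big)=k[1]-\xi^3/16.$$

Hence $k[1]\ge r^{-9}/16-r^{-11}$, which implies (3.8). □

We can now show that $E$ is small whenever a round would not make enough progress.

**Lemma 3.6.** *If $U<\sqrt d$, then $E\le r^{12}d\mu$.*

*Proof.* Let $\Gamma=\sum_{i\notin I}z_i$. By (3.1) and the Cauchy–Schwarz inequality,

$$\sum_{i\notin I}u_i\le2\sqrt{d\Gamma}. \tag{3.9}$$

*Indices outside $I$.* By symmetry,

$$\sum_{i,j\notin I}\omega_{ij}c_i|c_i-c_j|=\frac12\sum_{i,j\notin I}\omega_{ij}|c_i^2-c_j^2|\le\sum_{i,j\notin I}\omega_{ij}c_i^2.$$

For $j\in I$ we use $|c_i-c_j|\le c_i+c_j$ and the following consequence of (3.3):

$$\sum_{i\notin I}\omega_{ij}c_i\le\sqrt{\sigma_j}\Big(\sum_{i\notin I}\omega_{ij}c_i^2\Big)^{1/2}\le\sigma_j\sqrt\Gamma.$$

Together these yield

$$\sum_{i\notin I}\sum_j\omega_{ij}c_i|c_i-c_j|\le\Gamma+U\sqrt\Gamma.$$

Multiply (3.6) by $c_i$ and sum over $i\notin I$. Using $c_i/m\le u_i$ and (3.9), we get

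$$\sum_{i\notin I}z_i\|Y_i-V_i\|_*\le(1-2/r)\Gamma+3\sqrt{d\Gamma}.$$

The left side is at least $(1-1/r)(\Gamma-\sum_{i\in J}z_i)$. Therefore $\sum_{i\in J}z_i\ge\Gamma/r-3\sqrt{d\Gamma}$, and Lemma 3.5 gives

$$\sum_{i\notin I}h_i\ge r^{-11}\Gamma-\sqrt{d\Gamma}-12d. \tag{3.10}$$

*Indices in $I$.* For every $i$, let $\bar a_i$ and $\bar b_i$ be the $\pi_i$-means of $a_i/\sqrt\mu$ and $b_i/\sqrt\mu$. From (2.3), (3.2) and $g_i\le2$,

$$h_i=-\bar a_i^T\bar b_i,\qquad \|\bar a_i\|,\ \|\bar b_i\|\le2u_i/\sqrt{w_i}.$$

By Lemma 3.3, $\bar a_i=S_i(1,B_i\bar x)/\sqrt\mu$, where $\bar x$ is the $\rho$-mean of $x$. The vector $\bar a=(\bar a_i)_i$ thus lies in the range of $\Pi$, so that $\|\bar a_i\|\le\sqrt{w_i}\,\|\bar a\|$. Consequently,

$$\|\bar a\|^2\le4\Gamma+2U\|\bar a\|.$$

This gives $\|\bar a\|\le2(U+\sqrt\Gamma)$, and hence

$$\sum_{i\in I}|h_i|\le2U\|\bar a\|\le4d+4\sqrt{d\Gamma}. \tag{3.11}$$

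Substituting (3.9)–(3.11) into (3.4), we conclude that

$$E/\mu\le17d+7\sqrt{d\Gamma}-r^{-11}\Gamma\le17d+13r^{11}d\le r^{12}d.\qquad\square$$

**Theorem 3.7.** *Under Assumption 3.1, Algorithm 1 returns a point $x$ with $\|x-x^*\|\le\delta$ after at most $2r^{27}\sqrt d$ rounds. It evaluates each element at most $2r^{29}$ times.*

*Proof.* Initially $\sum_iw_i\le d+2$. Take

$$S_i=\mathrm{Id},\qquad K_i=0,\qquad \ell_i=q+1+4\mu w_i.$$

Then $N_i\le2\le\sqrt{\mu w_i}$, so $g_i\le1/4$ and $\Psi_i\le1/m$. Also $E/\mu\le16d+1/2$, and the last term of (2.4) is at most $1$. Thus $\min\Phi\le19d$ at the start.

Suppose that (3.1) has held so far. There are at most $r-1$ halvings of $\mu$. A halving decreases every $\Psi_i$, so by Lemma 3.6 it raises $\min\Phi$ by at most $r^{12}d$.

In a round, the answer for each $i\in I$ is not weak. The marked cells therefore carry more than a fraction $r^{-13}$ of $\Psi_i$. Keep the variables of $\Phi$ fixed. The deletion and the update of $\theta_i$ then multiply $\Psi_i$ by at most

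$$(1-r^{-13})(1+r^{-28})^{r/2-1}\le1-r^{-13}/2.$$

No other term increases. Hence the round lowers $\min\Phi$ by at least $U/(2r^{14})$.

At the next execution of Step 2 we therefore have

$$\min\Phi+\frac1{2r^{14}}\sum_{\text{past rounds}}U\le19d+(r-1)r^{12}d\le r^{13}d. \tag{3.12}$$

Since $\theta_i\le u_i$ for $i\in I$, it follows that

$$\sum_i\theta_i\le1+r^{-28}\sum_{\text{past rounds}}U\le1+d. \tag{3.13}$$

So (3.1) holds again, and by induction it holds throughout.

Every round has $U\ge\sqrt d$, so (3.12) gives the bound on the number of rounds. If an element has been evaluated $t$ times, then (3.13) gives $(1+r^{-28})^t\le2md\le2^r$. Thus $t\le2r^{29}$.

At termination, $U<\sqrt d$ and $\mu<2\mu_*$. Let $x'$ and $p_i'$ belong to the representative. By (2.2), (2.3), $g_i\le2$ and Lemma 3.6,

$$\lambda\|x-x'\|^2\le\frac{4m}\mu\sum_i\ell_i(p_i)\ell_i(p_i')\le\frac{4mE^2}\mu\le\frac{\lambda\delta^2}4.$$

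Since $p_i'$ and $p_i^*$ share a cell, (2.2) also gives $\lambda\|x'-x^*\|^2\le m\tau\le\lambda\delta^2/4$. The triangle inequality completes the proof. □

## 4. Convergence rate

We return to (1.1), where strong monotonicity is not available.

**Assumption 4.1.** *The map $F$ has the form (1.2), with $\|B_i\|\le1$. The maps $G,F_1,\dots,F_m$ are monotone and $L$-Lipschitz on their whole spaces. Problem (1.1) has a solution within distance $R$ of a given point $x_0$. The numbers $L$ and $R$ are known.*

**Theorem 4.2.** *Let Assumption 4.1 hold, let $0<\epsilon\le LR$, and put $\Lambda=\log(2msLR/\epsilon)$. A deterministic method finds $x\in\Omega$ with $\|F(x)\|\le\epsilon$ in*

$$O\big((s\Lambda)^{27}\sqrt{\min\{n,ms\}}\big)$$

*rounds. It evaluates each element at most once per round and $O((s\Lambda)^{29})$ times in all. The implied constants are absolute.*

*Proof.* Translate and scale so that $x_0=0$ and $L=R=1$. Use one round to find the values $F_i(0)$, and move these constants into $G$. Then $F_i(\mathbb B)\subseteq\mathbb B$.

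Let $P_\Omega$ be the projection onto $\Omega$, and put

$$\lambda=\Big(\frac\epsilon{m+2}\Big)^2,\qquad \delta=\frac{\sqrt\lambda}2,\qquad A(x)=G(x)+x-P_\Omega x+\lambda x.$$

The map in (2.1) is now continuous and strongly monotone, so it has a zero $x_\lambda$. Let $x^\circ$ solve (1.1), with $\|x^\circ\|\le1$. Taking the inner product of (2.1) with $x_\lambda-x^\circ$ and using monotonicity gives

$$\|x_\lambda-P_\Omega x_\lambda\|^2\le\lambda x_\lambda^T(x^\circ-x_\lambda)\le\lambda/4.$$

In particular, $\|x_\lambda\|\le1$, so Assumption 3.1 holds. Moreover, $\|F(x_\lambda)\|\le\sqrt\lambda/2+\lambda\le\sqrt\lambda$.

The output $x$ of Algorithm 1 satisfies $\|P_\Omega x-x_\lambda\|\le\sqrt\lambda$. Since $F$ is $(m+1)$-Lipschitz,

$$\|F(P_\Omega x)\|\le(m+2)\sqrt\lambda=\epsilon.$$

Finally, $r=O(s\Lambda)$, and the counts follow from Theorem 3.7. □

**Remark 4.3.** Suppose that each $B_i$ selects $s$ coordinates and that each coordinate occurs in at most $\Delta$ elements. Greedy colouring splits the elements into at most $s\Delta$ classes, each with pairwise disjoint supports. One round can then be carried out by $s\Delta$ evaluations of $F$, provided these report the individual element values. For bounded $s$ and $\Delta$, about $\sqrt n$ such evaluations suffice.

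## 5. Worst-case test problems

We now show that the square root cannot be replaced by a smaller power while the method stays deterministic and its evaluation budget stays nearly linear.

**Theorem 5.1.** *For every $\gamma>0$ there is $\beta>0$ such that the following holds for infinitely many $m$. There are $n\le m$, a polytope $\Omega\subset\mathbb R^n$ and matrices $B_i\in\mathbb R^{3\times n}$ for which every deterministic method using at most $m^{1+\beta}$ element evaluations in at most $m^{1/2-\gamma}$ rounds fails, on some instance, to return $x\in\Omega$ with $\|F(x)\|\le m^{-2}$.*

*The instance satisfies Assumption 4.1 with $G=0$, $L=1$, $x_0=0$ and $R=m$, and its elements are gradients of convex functions. The method may evaluate an element many times in one round.*

The construction hides a path in a graph, in the spirit of pointer chasing [13]. The main task is to prevent convex combinations of other walks from being approximate solutions.

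**The graph.** Fix an integer $b\ge5$ with $(b-4)/(2b+4)>1/2-\gamma$. Let $\kappa\ge16$ be a power of two, sufficiently large in terms of $b$ and $\gamma$. Put

$$D=\kappa^b,\qquad M=(D\kappa)^b=2^{l+1},$$

and let $T$ be the largest multiple of $l$ not exceeding $\kappa^{b(b-4)/2}$.

The nodes are the pairs $(j;e_1\dots e_l)$ with $j\in\mathbb Z_{2l}$ and $e_1,\dots,e_l\in\{0,1\}$. Two arcs leave each node, leading to $(j+1;e_2\dots e_le)$ for $e\in\{0,1\}$. There are $2l$ layers of $M$ arcs each. The $2^l$ walks of length $l$ from a node end at distinct nodes, which fill a whole layer.

We use one variable for each arc, so $n=2lM$. Fix a root in layer $0$. Let $\Omega$ be the convex hull of the arc-count vectors of all walks of length $T$ from the root.

**The elements.** Fix a $\kappa$-element subset $\Theta$ of the field $\mathbb F_D$, and identify each layer of arcs with $(\mathbb F_D\times\Theta)^b$. A *line of direction $j$* is obtained by fixing all coordinates except the $j$th and letting that one run through

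$$\{(\xi_0+\xi_1\vartheta,\vartheta):\ \vartheta\in\Theta\},\qquad\text{where }\xi_0,\xi_1\in\mathbb F_D.$$

Each line has $\kappa$ arcs, and each arc lies on $D$ lines of each direction. Two distinct arcs share at most one line, and we call them *neighbours* if they do. There is one element for each line, so that

$$m=2lbMD/\kappa,\qquad n\le m\le\kappa^{b(b+2)}.$$

On line $i$, assign to its arcs $\alpha$ equally spaced unit vectors $e_{i\alpha}\in\mathbb R^2$. Put

$$B_ix=(2\kappa)^{-1/2}\sum_{\alpha\in i}x_\alpha(1,e_{i\alpha}),$$

so that $\|B_i\|\le1$. Let $\mathcal L=\{(t,y)\in\mathbb R\times\mathbb R^2:\|y\|\le t\}$. The *cut* $(i,\alpha)$ is the inequality

$$e_{i\alpha}^Ty\le(1-\kappa^{-2})t. \tag{5.1}$$

An instance specifies which cuts are present. If $\mathcal L_i$ is the part of $\mathcal L$ satisfying the cuts present on line $i$, then

$$F_i=\mathrm{Id}-P_{\mathcal L_i}=\nabla\tfrac12\operatorname{dist}(\cdot,\mathcal L_i)^2.$$

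This map is monotone and $1$-Lipschitz.

A nonzero point of $\mathcal L$ satisfies all but at most one of the inequalities (5.1) on a line strictly. Otherwise two of the unit vectors would have squared distance at most $8/\kappa^2$, whereas their distance is at least $4/\kappa$.

We say that an evaluation of $F_i$ *tests* $\alpha$ on line $i$ if the projection of its argument onto $\mathcal L$ violates (5.1). It tests at most one arc, and its answer depends only on whether that cut is present. Indeed, if no present cut is violated, the projections onto $\mathcal L$ and $\mathcal L_i$ agree. Otherwise, the projection onto the cone with just the violated cut satisfies that cut with equality, and so satisfies all the others.

**Lemma 5.2.** *Suppose that a deterministic method makes at most $DM/64$ evaluations in $T/l-1$ rounds. Then there are two instances on which it receives the same answers, associated with two different simple paths of length $T$ from the root. In each instance:*

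(i) *no arc of the path has a cut;*

(ii) *every other arc $\alpha$ lies, in each direction, on at least $D/2$ lines $i$ that contain no path arc and for which $(i,\alpha)$ is present.*

*Proof.* The adversary builds the path in segments of length $l$. It chooses segment $t$ after seeing the arguments of round $t$ and before answering them. Arcs already on the path receive no cuts. Any other arc receives no cut on the first $D/4$ lines on which it is tested, and receives one on all further lines.

Call an arc *crowded* if at least $D/4$ of its neighbours are on the path. Call an arc *forbidden* if

- it has been tested on more than $D/4$ lines, or
- it is a neighbour of a crowded arc, or
- it enters a node of the path.

At most $M/16$ arcs are of the first kind. Each arc has fewer than $bD\kappa$ neighbours, so at most $4b\kappa T$ arcs are crowded. The other two kinds thus number at most $4b^2D\kappa^2T+2(T+1)$, which is at most $M/16$ for large $\kappa$. Altogether, at most $M/8$ arcs are forbidden.

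We maintain the following invariant before each round: at least half of the walks of length $l$ from the end of the path avoid forbidden arcs. It holds initially.

Suppose that the arguments of round $t$ are given. Segments $t$ and $t+1$ use disjoint layers of arcs and enter disjoint layers of nodes. Hence the arcs that will be forbidden in the layers of segment $t+1$ do not depend on the choice of segment $t$.

A uniform walk through those layers, from a uniform starting node, meets a forbidden arc with probability at most $1/8$. So at most a quarter of the starting nodes would violate the invariant. At least half of these nodes can be reached from the end of the path by walks avoiding the arcs forbidden before round $t$. Choose as segment $t$ such a walk whose endpoint preserves the invariant. None of its arcs has been given a cut.

After the last round, the invariant leaves at least two choices for the final segment. For each choice, give every arc off the path all its cuts, except those on the first $D/4$ lines on which it was tested. Both instances agree with all the answers.

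The paths are simple by construction. Each segment adds at most one arc to a layer, so no arc acquires more than $D/4$ neighbours on the path. This proves (ii). □

Consider either instance, and let $x^*$ be the arc-count vector of its path. The vector $(1,e_{i\alpha})$ violates only its own cut. By (i), $B_ix^*\in\mathcal L_i$ for all $i$. Thus $x^*$ solves (1.1), and $\|x^*\|=\sqrt T\le m$.

**Lemma 5.3.** *If $x\in\Omega$ and $\|F(x)\|\le m^{-2}$, then $x_\alpha<1/(4T)$ for every arc $\alpha$ off the path.*

*Proof.* Put $\eta=(4\kappa^3)^{-b}/(4T)$. Our choices give $32T^3(4\kappa^3)^{2b}\le M^2\le m^2$. Therefore

$$\sum_i\operatorname{dist}(B_ix,\mathcal L_i)^2\le F(x)^T(x-x^*)\le2Tm^{-2}\le\eta^2.$$

If the cut $(i,\alpha)$ is present, then (5.1) yields

$$\kappa^{-2}x_\alpha\le2\sum_{\alpha'\in i\setminus\{\alpha\}}x_{\alpha'}+2\sqrt\kappa\,\eta.$$

So whenever $x_\alpha\ge4\kappa^3\eta$, line $i$ contains another arc $\alpha'$ with $x_{\alpha'}\ge x_\alpha/(4\kappa^3)$.

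Suppose that an arc off the path has value at least $1/(4T)$. By (ii), it has $D/2$ distinct neighbours in direction $1$ that are off the path and have value at least $(4\kappa^3)^{-1}/(4T)$. Repeat the argument from each of them in direction $2$, and continue up to direction $b$.

Step $j$ changes only coordinate $j$. We therefore obtain $(D/2)^b$ distinct arcs of value at least $\eta$. Their total value is at least

$$\frac1{4T}\Big(\frac D{8\kappa^3}\Big)^b\ge\frac{2^b\kappa^{b(b-4)}}{4T}>T.$$

This is impossible, because the entries of $x$ are nonnegative and sum to $T$. □

*Proof of Theorem 5.1.* Take $\beta=1/(2b(b+2))$. For large $\kappa$,

$$m^{1+\beta}\le m\sqrt\kappa\le DM/64,\qquad m^{1/2-\gamma}\le T/l-1.$$

After adding empty rounds if necessary, Lemma 5.2 gives two instances on which the method returns the same point $x$. Suppose that it succeeds on both. Write $x$ as the mean arc-count vector of a fixed probability distribution on walks of length $T$ from the root.

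Consider either path. Any other walk uses one of the $T$ arcs that branch off from it. These arcs are off the path, because the path is simple. By Lemma 5.3, the other walks have total probability less than $1/4$. Thus each of the two different paths has probability greater than $3/4$, a contradiction. □

## 6. Conclusion

Solvable equations assembled from monotone Lipschitz elements of bounded dimension can be solved in about $\sqrt{\min\{n,m\}}$ rounds, with polylogarithmically many evaluations of each element. Neither an error bound nor a potential function is required. For $s=3$, the exponent $1/2$ is optimal among deterministic methods with a nearly linear evaluation budget.

The lower bound proved here does not cover randomized methods or much larger budgets. The upper bound needs separate access to the elements and does not control arithmetic cost. Finding an efficient implementation of the minimization in Step 2 is the natural next problem.
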